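# Weighted averages in adaptive population annealing: exact convergence and optimal cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted averages of independent population annealing runs converge to the equilibrium distribution as the number of runs grows, however small each population is. This result requires the temperatures and equilibration routines to be fixed independently of the run. It is false when a run tunes them on its own population. We remove this restriction by letting each family of replicas follow the protocol that the other families would have chosen without it. The simulation forks only where these protocols disagree. For every population size $R$, general state spaces and arbitrary feedback rules, we prove that the partition-function estimate is exactly unbiased and that weighted averages converge almost surely. For regular rules, rounded to a randomly shifted grid of spacing $\sigma\in[R^{-1},R^{-1/2}]$, the probability of a fork, the relative extra work and the relative excess variance are all $O(1/(R\sigma))$. A two-state example shows that this order is optimal, and that reweighting without forks cannot improve on setting aside a pilot population.

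## I. Introduction

Repeating a simulation on many machines reduces its statistical error, but a plain average inherits the systematic error of a single run. This matters for systems with rugged free-energy landscapes, where each run is expensive and good parameters often have to be learned during the simulation.

Population annealing (PA) goes back to Iba and Hukushima [1] and belongs to the class of sequential Monte Carlo (SMC) samplers [2]. It cools a population of about $R$ replicas by alternating resampling with Markov chain updates. Machta [3] proposed to merge $M$ independent runs with weights obtained from their free-energy estimates; see also Ref. [4].

Ebert, Gessert and Weigel [5] proved that these weighted averages converge almost surely as $M\to\infty$ at fixed $R$. Their theorem assumes a finite state space, constant population size, no equilibration routine and one fixed schedule. General spaces and fixed equilibration routines are covered by the unbiasedness identity of SMC theory [6]. Mean squared errors of order $1/(MR)$ are known under mixing assumptions [7].

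The fixed schedule is a more serious restriction, since implementations often choose temperatures and other parameters from the current population [8,9]. Beskos *et al.* [10] proved limit theorems for such algorithms as $R\to\infty$, including conditions under which tuning leaves the asymptotic variance unchanged. At fixed $R$, however, the unbiasedness identity is lost, much as feedback alters the Jarzynski equality [11]. It survives for adaptive resampling [12] and adaptive splitting [13], where the feedback leaves the underlying dynamics alone. For adaptive temperatures and routines, the established remedy is to tune in a pilot run and then simulate afresh with frozen parameters [14,15].

Here we extend the theorem of Ref. [5] to runs that use their whole population both for tuning and for measurement. The modification needed is small: with probability tending to one as $R\to\infty$, the new algorithm coincides with the usual adaptive one with slightly rounded parameters. We also prove a matching lower bound on its cost. We are not aware of an earlier exactly unbiased sampler with these properties.

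Several ingredients are borrowed. Deleting one constituent to gain independence is the idea behind the cavity method [16] and cross-validation, and our variance calculation uses a leave-two-out argument from the latter [17]. Randomly shifted grids are used to make statistical algorithms reproducible [18]. Random thresholds appear in the analysis of adaptive resampling [19].

Section II introduces the algorithm, and Sec. III describes the feedback rules for which we bound its cost. Section IV contains the convergence theorem, the cost and variance bounds, and the lower bound. Section V concludes. Auxiliary estimates are proved in the Appendix.

## II. Algorithm

### A. Requirements and basic ideas

Let $\Gamma$ be a standard Borel space. For $\beta\in[\beta_0,\beta_f]$, let the target distribution $\rho_\beta$ have density $v_\beta/Z_\beta$ with respect to a fixed reference measure. Put $z=Z_{\beta_f}/Z_{\beta_0}$, and write $\mu(f)=\int f\,d\mu$. All maps are assumed jointly measurable.

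One annealing step is specified by a *control* $u=(\beta,c,\theta)$. Here $\beta$ is the next inverse temperature and $c>0$ is the statistical weight carried by each replica after the step. The parameter $\theta$ selects an equilibration routine, which is a Markov kernel $K_{\beta,\theta}$. A *protocol* is a finite sequence $\mathbf u=(u_1,\dots,u_n)$ ending at $\beta_n=\beta_f$. We set $c_0=1$.

In step $i$, a replica in state $\gamma$ is replaced by a random number of copies with mean

$$
\tau_i(\gamma)=\frac{c_{i-1}}{c_i}\,g_i(\gamma),\qquad g_i=\frac{v_{\beta_i}}{v_{\beta_{i-1}}},\tag{1}
$$

where $g_i=0$ if its denominator vanishes. Each copy is then moved independently by $K_{\beta_i,\theta_i}$. Nearest-integer resampling creates $\lfloor\tau_i+U\rfloor$ copies, with an independent uniform $U\in[0,1]$ for each replica.

The usual population control [5] is the choice

$$
c_i=c_{i-1}R_{i-1}Q_i/R,\tag{2}
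$$

where $R_{i-1}$ is the current population size and $Q_i$ is the population average of $g_i$.

The descendants of initial replica $j\in\{1,\dots,R\}$ form *family* $j$. Its state $X_{j,i}$ after step $i$ is a finite list of configurations, which we also regard as a counting measure. We give the families independent uniform seeds $\omega_{j,0},\omega_{j,1},\dots$. The first seed generates the initial replica, and the others realize the above dynamics through an update map,

$$
X_{j,i}=\Phi(X_{j,i-1},u_{i-1},u_i,\omega_{j,i}).\tag{3}
$$

Thus families interact only through the controls. Once the protocol is given, each family depends on its own seeds alone.

### B. Adaptive PA framework

A *feedback rule* is applied to a set $A$ of families. It chooses $u_i$ from the earlier controls, the histories of the families in $A$, and an auxiliary random variable $\xi_i$. The sequence $(\xi_i)$ is independent of the seeds and is the same for all $A$.

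Alternating the rule with Eq. (3) until $\beta_f$ is reached defines a protocol $\mathbf u^A$. The *ordinary* adaptive run uses all families. The *cavity protocol* $\mathbf u^{(j)}$ uses all families except $j$.

A separate simulation for each cavity protocol would multiply the work by $R$. By Eq. (3), however, they can share one simulation for as long as they agree. This gives the *forked run*:

(i) Draw $R$ independent replicas from $\rho_{\beta_0}$. They form one *branch*, and all families are its *owners*.

(ii) In every unfinished branch, evaluate the rule once for each owner $j$, omitting family $j$ from the input.

(iii) If the owners obtain different controls, replace the branch by one copy for each distinct control. Each copy is owned by the families that obtained its control.

(iv) In each unfinished branch, update all $R$ families, whether owners or not, by Eq. (3) with the control of that branch.

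(v) When a branch reaches $\beta_f$, measure its owners only. Return to (ii) while unfinished branches remain.

Induction over the steps shows that the branch owned by $j$ follows $\mathbf u^{(j)}$. Every family is measured exactly once. A family that does not own a branch is simulated there only to supply input to the rule.

### C. Sources of bias

The following example shows why the ordinary run is insufficient. Let $\Gamma=\{0,1\}$, and let all targets equal the Bernoulli distribution $\rho$ with mean $q$. Perform one step with $c_1=1$, one copy of each replica, and the $\rho$-invariant routine

$$
K_\theta(\gamma,\cdot)=\lambda(\theta)\delta_\gamma+[1-\lambda(\theta)]\rho,\qquad \lambda(\theta)=\frac{1+\theta}{3},\quad \theta\in[-1,2].\tag{4}
$$

Choose $\theta$ to be the initial population mean $\bar\gamma$. All runs have the same free-energy weight, so the weighted average of $\gamma$ converges to

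$$
q+\mathbb E[\lambda(\bar\gamma)(\bar\gamma-q)]=q+\frac{q(1-q)}{3R}.\tag{5}
$$

Adding runs does not remove the second term.

## III. Feedback rules

### A. Rounding the controls

The convergence theorem needs no continuity of the rule. To make forks rare, however, nearby inputs should usually give exactly the same control.

Suppose that the controls range over a compact box in $\mathbb R^d$ whose first side is $[\beta_0,\beta_f]$. Let $\Pi$ be the projection onto this box. A *grid rule* computes a proposal

$$
T_i(u_{1:i-1},\mu^A_{i-1})\in\mathbb R^d,\qquad \mu^A_{i-1}=\frac1{|A|}\sum_{a\in A}X_{a,i-1},
$$

and rounds it coordinate by coordinate:

$$
u_i=\Pi\Big(\sigma\big(\lfloor T_i/\sigma+\xi_i\rfloor-\xi_i+\tfrac12\big)\Big).\tag{6}
$$

Here $0<\sigma\le1$, and the shifts $\xi_i$ are independent and uniform on $[0,1]^d$. Whatever the proposal, the rounding error before projection is uniform on $[-\sigma/2,\sigma/2]^d$. The maps $T_i$ do not depend on $R$ or $\sigma$.

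### B. Regular rules

The *ideal protocol* is the one an infinite population would choose without rounding. It is defined recursively by

$$
u_i^*=\Pi T_i(u^*_{1:i-1},\mu^*_{i-1}),
$$

where $\mu_i^*$ is the mean counting measure of a family under $u^*_{1:i}$. For grid rules, $n$ denotes its length.

We compare measures through a seminorm

$$
\|\mu\|=\int|\mu(\varphi_t)|\,\pi(dt),
$$

where $\pi$ is a fixed probability measure and the test functions satisfy $|\varphi_t|\le1$. A simulation with a grid rule is *regular* if the following conditions hold.

(R1) Nearest-integer resampling is used, $c$ is bounded away from zero on the box, and $v_\beta>0$. Uniformly in $\gamma$, the function $\ln v_\beta(\gamma)$ is Lipschitz in $\beta$, and $K_{\beta,\theta}(\gamma,\cdot)$ is Lipschitz in $(\beta,\theta)$ in total variation.

(R2) Each $T_i$, $i\le n$, is Lipschitz in a neighborhood of its ideal argument. At that argument, $T_n$ proposes an inverse temperature strictly above $\beta_f$.

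(R3) For some $n_{\max}$, the map $T_{n_{\max}}$ always proposes at least $\beta_f+1$. This caps the number of steps.

No mixing assumption is made. Condition (R1) covers Metropolis sweeps for finite Ising ferromagnets and spin glasses. A noninteger number of sweeps can be realized by random rounding for each replica.

For a standard example of (R2), take $v_\beta=e^{-\beta H}$ with $H$ bounded and not almost surely constant. Choose the temperature step $b$ to give a prescribed effective sample fraction,

$$
\frac{\mu(e^{-bH})^2}{\mu(1)\,\mu(e^{-2bH})}=\alpha\in(0,1).
$$

Cap the proposed inverse temperature at $\beta_f+1$, and propose $c_i$ by Eq. (2), evaluated at the projected temperature.

At $\mu=\rho_\beta$, the logarithm of the left side has derivative $2\rho_{\beta+2b}(H)-2\rho_{\beta+b}(H)<0$. Moreover, integration by parts shows that integrals of smooth functions of $H$ are Lipschitz in the seminorm built from $1$ and the indicators of $\{H\le t\}$. The root is therefore locally Lipschitz. Hence (R2) holds, except in the borderline case where an ideal proposal equals $\beta_f$ exactly.

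## IV. Weighted averages

### A. Key ideas and free-energy weights

For a protocol $\mathbf u$ of length $n$, let $Y_j(f;\mathbf u)=c_nX_{j,n}(f)$ be the output of family $j$. A forked run reports

$$
\widehat Y(f)=\frac1R\sum_{j=1}^R Y_j(f;\mathbf u^{(j)}).\tag{7}
$$

For $M$ independent runs, the weighted estimators of an observable and of the free energy are

$$
\mathcal W[\widehat{\mathcal O}]=\frac{\sum_m\widehat Y^{(m)}(\mathcal O)}{\sum_m\widehat Y^{(m)}(1)},\qquad
-\beta_f\mathcal W[\widehat F]=\ln Z_{\beta_0}+\ln\frac1M\sum_m\widehat Y^{(m)}(1).\tag{8}
$$

If a run does not fork, its weight is $c_nR_n/R$. Under Eq. (2), this is the free-energy weight of Ref. [5] before normalization.

### B. Convergence to equilibrium distribution

*Theorem 1.* Consider forked runs with any $R\ge1$ and any feedback rule, subject to the following conditions.

(a) The initial replicas are independent with distribution $\rho_{\beta_0}$.

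(b) Almost surely, every cavity protocol is finite and satisfies $\{v_{\beta_i}>0\}\subseteq\{v_{\beta_{i-1}}>0\}$ at each step.

(c) Resampling has the means (1) and acts independently on different families.

(d) Every $K_{\beta,\theta}$ leaves $\rho_\beta$ invariant.

Then every $\rho_{\beta_f}$-integrable observable satisfies

$$
\mathbb E\,\widehat Y(\mathcal O)=z\,\rho_{\beta_f}(\mathcal O).\tag{9}
$$

As $M\to\infty$, with probability one,

$$
\mathcal W[\widehat{\mathcal O}]\to\rho_{\beta_f}(\mathcal O),\qquad -\beta_f\mathcal W[\widehat F]\to\ln Z_{\beta_f}.\tag{10}
$$

The weighted central moments also converge whenever the corresponding equilibrium moments exist.

*Proof:* We first recall the standard identity for a deterministic protocol [5,6]. For $f\ge0$, Eq. (1) gives

$$
\mathbb E[c_iX_{j,i}(f)\mid\text{past}]=c_{i-1}X_{j,i-1}(g_iK_{\beta_i,\theta_i}f).\tag{11}
$$

By (b) and (d),

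$$
Z_{\beta_{i-1}}\rho_{\beta_{i-1}}(g_iK_{\beta_i,\theta_i}f)=Z_{\beta_i}\rho_{\beta_i}(K_{\beta_i,\theta_i}f)=Z_{\beta_i}\rho_{\beta_i}(f).
$$

Starting from (a), induction yields

$$
\mathbb E\,Y_j(f;\mathbf u)=z\,\rho_{\beta_f}(f).\tag{12}
$$

The right side is the same for all protocols satisfying (b), whatever their length.

The entire protocol $\mathbf u^{(j)}$ is a function of the auxiliary variables and the seeds of the other families. Conditional on these, it is deterministic, while the seeds of family $j$ keep their distribution. Hence

$$
\mathbb E\big[Y_j(f;\mathbf u^{(j)})\,\big|\,\text{all randomness except the seeds of }j\big]=z\,\rho_{\beta_f}(f).\tag{13}
$$

Averaging over $j$ and splitting $\mathcal O$ into positive and negative parts proves Eq. (9).

The strong law of large numbers now applies to both sums in Eq. (8). Since $z>0$, Eq. (10) follows. Central moments are polynomials in ordinary moments, which gives the last assertion. ∎

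The proof also applies when families are replaced by independent groups of replicas. A group may use its own normalization and any unbiased resampling scheme, because Eq. (11) only requires $c_i$ to be determined before resampling. Its initial empirical distribution need only have mean $\rho_{\beta_0}$. The theorem of Ref. [5] is the case of one group, a fixed schedule, finite $\Gamma$ and identity kernels.

Measurements at intermediate temperatures are possible even though the runs visit different ones. Suppose that supports decrease with $\beta$. For a prescribed $\beta$, measure family $j$ at the last step of $\mathbf u^{(j)}$ with $\beta_i\le\beta$, and include the factor $v_\beta/v_{\beta_i}$. This step is determined by the cavity protocol, so the same conditioning proves the theorem at $\beta$.

### C. Number of forks

Let $B$ be the number of distinct protocols among the ordinary protocol and the $R$ cavity protocols. A forked run has at most $B$ branches at any step. If $B=1$, it is identical to the ordinary run.

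*Lemma.* For any grid rule,

$$
\mathbb P(B>1)\le\frac1\sigma\,\mathbb E\sum_i\Delta_i.\tag{14}
$$

Here $\Delta_i$ is computed at step $i$ of the ordinary run: form the proposals from all families and from all but one, and add up their ranges in the $d$ coordinates.

Suppose in addition that protocols have at most $n$ steps, and that each coordinate range is at most $\Delta$ after every possible history. Then

$$
\mathbb EB\le(1+\Delta/\sigma)^{dn}.\tag{15}
$$

*Proof:* The proposals at step $i$ are independent of $\xi_i$. In one coordinate, the mean number of jumps of the rounding map in an interval of length $\ell$ is $\ell/\sigma$. A first disagreement requires a jump within one of the ranges defining $\Delta_i$. A union bound gives Eq. (14).

Now consider a class of protocols with the same first $i-1$ controls. At step $i$ it splits into at most $\prod_{l=1}^d(1+N_l)$ classes, where $N_l$ counts the jumps in the range of coordinate $l$. Given the past, the $N_l$ are independent with means at most $\Delta/\sigma$. Summing over classes and iterating gives Eq. (15). ∎

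### D. Cost and statistical errors

For bounded $\mathcal O$ and $M\to\infty$, the central limit theorem gives $\mathcal W[\widehat{\mathcal O}]$ the asymptotic variance

$$
\frac{\operatorname{var}\widehat Y(f)}{Mz^2},\qquad f=\mathcal O-\rho_{\beta_f}(\mathcal O).
$$

For $\beta_f\mathcal W[\widehat F]$, the same formula holds with $f=1$. We compare this with a run that is given the ideal protocol in advance. Such a run has variance $V_*(f)/R$, where $V_*(f)=\operatorname{var}Y_1(f;\mathbf u^*)$.

*Theorem 2.* For a regular simulation there is a constant $C$ such that, for all $R\ge3$, $R^{-1}\le\sigma\le R^{-1/2}$ and $|f|\le1$,

$$
\mathbb EB\le1+\frac{C}{R\sigma},\qquad
\big|R\operatorname{var}\widehat Y(f)-V_*(f)\big|\le\frac{C}{R\sigma}.\tag{16}
$$

The forked and ordinary runs coincide except with probability at most $C/(R\sigma)$. The expected number of additional replica updates is at most $C/\sigma$.

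An ordinary run needs order $R$ updates. With $\sigma=R^{-1/2}$, the controls keep the accuracy $O(R^{-1/2})$ of the full population, and the relative extra work is $O(R^{-1/2})$. A pilot of that accuracy generally costs a constant fraction of the work. With $\sigma=R^{-3/4}$, even the rounding is negligible on the scale $R^{-1/2}$, and the overhead still vanishes.

*Proof:* Constants may change from line to line, but do not depend on $R$, $\sigma$ or $f$. The Appendix shows that we may assume that the $T_i$ are globally Lipschitz and that all protocols have exactly $n$ steps. It also establishes three facts.

First, family sizes and outputs are bounded by $C$, and $\operatorname{var}Y_1(f;\mathbf u)$ is Lipschitz in $\mathbf u$.

Second, whenever $|A|\ge R-2$,

$$
\mathbb E|\mathbf u^A-\mathbf u^*|\le CR^{-1/2}.\tag{17}
$$

The third fact is a stability estimate. A *snapshot* consists of controls $u_{1:i}$ and the states of all families, taken either just before or just after the update in step $i$. Fix a family $j$ and a set $A\not\ni j$ with $|A|\ge R-2$. Continue the anneal from a snapshot $S$ with fresh randomness, choosing later controls from $A$. Let $m^A(S)$ be the expected output of family $j$.

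Suppose that $S$ and $S'$ belong to the same stage, agree on family $j$, differ in at most $r$ other families, and have controls at distance $\delta$. Then, for any two such sets $A,A'$,

$$
|m^A(S)-m^{A'}(S')|\le C\Big(\delta+\frac{r+1}{R}\Big).\tag{18}
$$

*Cost.* Omitting a family changes the empirical measure, and hence each proposal, by at most $C/R$. Since $R\sigma\ge1$, Eq. (15) gives the first bound in Eq. (16). Also $\mathbb P(B>1)\le\mathbb EB-1$. A branch needs at most $CR$ updates, so the additional work is at most $CR(B-1)$.

*Covariance of two families.* Let $\mathbf u^{(12)}$ be the protocol obtained by omitting families 1 and 2. For $j=1,2$, abbreviate

$$
Y_j=Y_j(f;\mathbf u^{(j)}),\qquad Y_j'=Y_j(f;\mathbf u^{(12)}).
$$

Equation (13) holds for both $Y_j$ and $Y_j'$. Furthermore, $Y_2'$ does not involve the seeds of family 1, and $Y_1'$ does not involve those of family 2. The pairs $(Y_1,Y_2')$, $(Y_1',Y_2)$ and $(Y_1',Y_2')$ are therefore uncorrelated, and

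$$
\operatorname{cov}(Y_1,Y_2)=\mathbb E[(Y_1-Y_1')(Y_2-Y_2')].\tag{19}
$$

Let $\kappa$ be the first step at which $\mathbf u^{(1)}$, $\mathbf u^{(2)}$ and $\mathbf u^{(12)}$ are not all equal. If there is no such step, the product in Eq. (19) vanishes. Applying the cost bound twice, to populations of $R-1$ families, gives

$$
\mathbb P(\kappa\le n)\le C/(R\sigma).\tag{20}
$$

Let $\mathcal G_k$ be generated by the seeds up to step $k-1$ and the shifts up to step $k$. The event $\{\kappa=k\}$ belongs to $\mathcal G_k$. On this event the three protocols have produced the same family states so far, and their controls differ by at most $C(\sigma+R^{-1})\le C\sigma$. Equation (18) implies

$$
\big|\mathbb E[Y_j-Y_j'\mid\mathcal G_k]\big|\le C\sigma,\qquad j=1,2.\tag{21}
$$

Next reveal the remaining randomness in chronological order, taking the seeds of each step one family at a time. The successive conditional expectations of $Y_j$, and those of $Y_j'$, form martingales. By boundedness and Eq. (18), their increments are at most

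- $C$ when a seed of family $j$ is revealed;
- $C/R$ when a seed of another family is revealed, since it changes only one family in the next snapshot;
- $C\sigma$ when a shift is revealed, since it changes the next control by at most $\sigma\sqrt d$.

A conditional covariance is the sum of the expected products of corresponding increments. For $V_1\in\{Y_1,Y_1'\}$ and $V_2\in\{Y_2,Y_2'\}$, this gives

$$
|\operatorname{cov}(V_1,V_2\mid\mathcal G_k)|\le Cn\big(R^{-1}+R\cdot R^{-2}+\sigma^2\big)\le C/R.\tag{22}
$$

By Eqs. (21) and (22), the conditional mean of the product in Eq. (19) has absolute value at most $C/R$ on $\{\kappa=k\}$. Summing over $k$ and using Eq. (20), we obtain

$$
|\operatorname{cov}(Y_1,Y_2)|\le\frac{C}{R^2\sigma}.\tag{23}
$$

*Total variance.* By Eq. (13), $\operatorname{var}Y_1$ is the fixed-protocol variance averaged over the distribution of $\mathbf u^{(1)}$. The first fact and Eq. (17) thus give

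$$
|\operatorname{var}Y_1-V_*(f)|\le CR^{-1/2}\le C/(R\sigma).
$$

By symmetry, $R\operatorname{var}\widehat Y(f)=\operatorname{var}Y_1+(R-1)\operatorname{cov}(Y_1,Y_2)$. Equation (23) completes the proof. ∎

### E. Necessity of forks

It remains to ask whether better weights could replace the forks. Consider the example of Sec. II C, with $q$ unknown in an open interval around $1/2$. The routine is either Eq. (4) or the identity, $\lambda\equiv1$.

A *scheme* inspects the initial states $\gamma_1,\dots,\gamma_R$ and selects a nominal control $\theta$ and a finite list of copies. Copy $a$ starts at some $\gamma_{j(a)}$, receives a real weight $w_a$, and is then moved with a control $\theta_a$. All controls lie in $[-1,2]$. These choices may be random but may not use $q$ or $\lambda$. As with free-energy weights, the weights are fixed before the last equilibration.

We assume that $\sum_a|w_a|$ has a finite second moment and that $\mathbb E_q\sum_aw_a>0$. We normalize the latter mean to one at $q=1/2$. The scheme is *exact* if its weighted average converges to $q$ as $M\to\infty$, for every $q$ and both routines. It is *calibrated* if $\mathbb E_q\theta=q$.

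At $q=1/2$, define $D$, $\varepsilon$ and $p$ by

$$
D=\sum_aw_a(\gamma_{j(a)}-\tfrac12),\qquad
\mathbb ED^2=\frac{1+\varepsilon}{4R},\qquad
p=\mathbb E\Big[\mathbf 1\{\text{some }\theta_a\ne\theta\}\sum_a|w_a|\Big].
$$

Thus $\varepsilon$ is the relative excess variance under the identity routine. The quantity $p$ is the weighted probability of a fork. It is the plain probability if the weights are nonnegative and sum to one.

*Theorem 3.* Consider an exact, calibrated scheme at $q=1/2$. If it never forks, then

$$
\frac1{\mathbb ED^2}+\frac1{\operatorname{var}\theta}\le4R.\tag{24}
$$

If forks are allowed, and $|\theta-\bar\gamma|\le\sigma$ and $|\theta_a-\theta|\le\sigma$ for all $a$, then

$$
p+\sqrt{\varepsilon/R}\ \ge\ \frac1{2R\sigma}.\tag{25}
$$

In particular, $p+\varepsilon\ge1/(16R\sigma)$ in this case for $\sigma\le1$.

*Proof:* By the strong law, exactness means

$$
\mathbb E_q\sum_aw_a\lambda(\theta_a)(\gamma_{j(a)}-q)=0.
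$$

The two choices of $\lambda$ give

$$
\mathbb E_q\sum_aw_a(\gamma_{j(a)}-q)=0,\qquad
\mathbb E_q\sum_aw_a\theta_a(\gamma_{j(a)}-q)=0.\tag{26}
$$

These expectations are polynomials in $q$. Put $x=\bar\gamma-\tfrac12$. At $q=1/2$, the logarithmic derivative of the probability of the initial sample is $4Rx$. Differentiating the first identity in Eq. (26) and the calibration identity therefore yields

$$
\mathbb E[Dx]=\mathbb E[(\theta-\tfrac12)x]=\mathbb Ex^2=\frac1{4R}.\tag{27}
$$

Equation (26) also gives $\mathbb ED=0$ and

$$
\mathbb E[D\theta]=-\mathbb E\sum_aw_a(\theta_a-\theta)(\gamma_{j(a)}-\tfrac12).\tag{28}
$$

Without forks, $D$ and $\theta-\tfrac12$ are thus orthogonal. Bessel's inequality for $4Rx$, together with Eq. (27), proves Eq. (24).

In general, Eq. (27) shows that $D-x$ is orthogonal to $1$ and $x$, and that its second moment is $\varepsilon/(4R)$. In particular $\varepsilon\ge0$. By Eq. (28) and the Cauchy–Schwarz inequality,

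$$
\frac1{4R}=\mathbb E[x\theta]=\mathbb E[D\theta]-\mathbb E[(D-x)(\theta-\bar\gamma)]
\le\frac{\sigma p}{2}+\frac\sigma2\sqrt{\frac\varepsilon R}.
$$

This is Eq. (25). It forces either $p\ge1/(4R\sigma)$ or $\varepsilon\ge1/(16R\sigma^2)$, which gives the last assertion. ∎

Equality holds in Eq. (24) when some replicas serve as a pilot and the rest are used for measurement. Without forks, information spent on tuning is therefore lost to measurement, as in inference after model selection [20]. For the ordinary choice $\theta=\bar\gamma$, no weights in this class are exact.

Our forked run satisfies the hypotheses of Eq. (25) for $1/R\le\sigma\le1$. Take $\theta$ to be the rounded value of $\bar\gamma$, and note that omitting one replica moves the mean by at most $1/R$. This run has

$$
\varepsilon=0,\qquad \operatorname{var}\theta=\frac1{4R}+\frac{\sigma^2}{12},\qquad p\le\frac1{(R-1)\sigma},
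$$

where the last bound follows from Eq. (14). It attains Eq. (25) within a factor $2R/(R-1)$. For $R^{-1}\ll\sigma\ll R^{-1/2}$ it rarely forks, yet the left side of Eq. (24) is asymptotic to $8R$, twice the limit for schemes that never fork.

## V. Conclusions

We have extended the convergence theorem for weighted averages to PA runs that tune themselves. There are three main findings.

(i) Forked runs give unbiased partition-function estimates and convergent weighted averages for every population size. Temperatures, routines, population control and the number of steps may all be chosen by feedback.

(ii) For regular grid rules, the overhead in work and variance is $O(1/(R\sigma))$. It can vanish even when the rounding is much finer than the sampling fluctuations of the controls.

(iii) In the worst case, this order cannot be improved within the class of schemes of Sec. IV E.

The constants in Theorem 2 depend on the system and the number of steps, and we have not tried to control that dependence. When a few families dominate, the run remains exact but may fork often. Equation (14) allows this to be estimated from an ordinary run. If coarse tuning suffices, a small pilot remains the simpler option. Joint moves of replicas from different families are not covered, and numerical tests are left for future work.

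## Appendix: Calculations from Sec. IV D

*Family transitions.* By (R1), the mean offspring number is bounded and Lipschitz in $(u_{i-1},u_i)$, uniformly in the state. A family has at most $(1+\sup\tau)^i$ members after step $i$. Together with (R3), this bounds all family sizes and outputs. Throughout, snapshots are restricted to these sizes.

Update the same family under two pairs of controls at distance $\delta$. Use the same uniform variables for resampling, and couple the moves of corresponding copies optimally. A union bound over the members and their copies gives

$$
\mathbb P(\text{the updated families differ})\le C\delta.\tag{A1}
$$

Iterating shows that the first two moments of $Y_1(f;\mathbf u)$ are Lipschitz on protocols of length $n$. So is its variance.

*A globally Lipschitz rule.* By (R2), we can choose $\eta>0$ such that all ideal temperature proposals are more than $2\eta$ away from $\beta_f$. Extend each coordinate of $T_i$ from its neighborhood by McShane's formula

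$$
y\mapsto\inf_{y'}\big[T_i(y')+L\operatorname{dist}(y,y')\big],
$$

where $L$ is its Lipschitz constant. Then truncate it to lie within $\eta$ of its ideal value.

The modified rule is globally Lipschitz and agrees with the original one near the ideal arguments. For $R>\eta^{-2}$ we have $\sigma<\eta$, so it always takes exactly $n$ steps. Smaller $R$ can be absorbed into the constant of Theorem 2. We use the modified rule until the last paragraph.

*Deriving Eq. (17).* Fix $A$ with $|A|\ge R-2$. Let the families follow $\mathbf u^A$, and let $X_i^*$ be a family following $\mathbf u^*$. We claim that, for every function $G$ of a family with $|G|\le1$,

$$
\|u^A_{1:i}-u^*_{1:i}\|_{L^8}\le\frac C{\sqrt R},\qquad
\Big\|\frac1{|A|}\sum_{a\in A}G(X_{a,i})-\mathbb EG(X_i^*)\Big\|_{L^8}\le\frac C{\sqrt R}.\tag{A2}
$$

For $i=0$, this follows from Hoeffding's inequality. Suppose it holds at step $i-1$. Apply the second bound to $X\mapsto X(\varphi_t)$, divided by the maximal family size. Minkowski's inequality shows that $\|\mu^A_{i-1}-\mu^*_{i-1}\|$ has $L^8$ norm at most $CR^{-1/2}$. The Lipschitz property of $T_i$ and $\sigma\le R^{-1/2}$ then give the first bound at step $i$.

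Given the past and the new control, the families update independently. By Hoeffding's inequality, the average in Eq. (A2) differs from its conditional mean by at most $CR^{-1/2}$ in $L^8$. By Eq. (A1), replacing the controls in this conditional mean by the ideal ones costs at most $C|u^A_{1:i}-u^*_{1:i}|$. What remains is the average, at step $i-1$, of the bounded function $X\mapsto\mathbb E[G(X_i^*)\mid X^*_{i-1}=X]$. The induction hypothesis applies to it. This proves Eq. (A2), and hence Eq. (17).

*Deriving Eq. (18).* We use backward induction over the stages. After the last update, the output is $c_nX_{j,n}(f)$, so the difference is at most $C\delta$.

Suppose the bound holds just after update $i$, and take two snapshots just before it. Couple the families in equal states as in Eq. (A1), independently across families. Family $j$ separates with probability at most $C\delta$, which contributes at most $C\delta$ because outputs are bounded. The expected number of other families that differ is at most $r+CR\delta$. Taking expectations in the assumed bound proves it just before update $i$.

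Now take two snapshots just after update $i-1$. Their empirical measures over $A$ and $A'$ differ by at most $C(r+1)/R$. Their proposals therefore differ by at most $C[\delta+(r+1)/R]$. The distribution of the rounding error in Eq. (6) does not depend on the proposal, so we may couple the two errors to be equal. Since $\Pi$ does not increase distances, the new controls obey the same bound. Applying the estimate just before update $i$ completes the induction.

*Returning to the original rule.* By the $L^8$ bounds above and Markov's inequality, a given protocol meets an argument at which the two rules differ with probability at most $CR^{-4}$. With common seeds and shifts, all $R+1$ protocols are thus unchanged by the modification outside an event of probability $CR^{-3}$. Under either rule, $B\le R+1$ and $|\widehat Y(f)|\le C$. Both $\mathbb EB$ and $R\operatorname{var}\widehat Y(f)$ therefore change by $O(R^{-2})$, which is absorbed in Eq. (16). The bounds on the fork probability and the extra work follow from that on $\mathbb EB$ as before.
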